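\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wt}{\widetilde}
\newcommand{\co}[2]{[#1]_{#2}}
\DeclareMathOperator{\dv}{div}

\title[Time-dependent costs in closed mean field games]{Recovering time-dependent congestion costs of quadratic mean field games on rectangular tori and boxes by varying only the initial distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
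We study inverse problems for a viscous mean field game with quadratic Hamiltonian on a rectangular torus, or in a box with reflecting walls, of dimension $n\ge2$. The only input is the initial probability density. The running cost $F(x,t,m)$ and the terminal cost $G(x,m)$ are both unknown. They are local, smooth (after even reflection, in a box), bounded below and nondecreasing in $m$, and $\p_m^2(mF)$ is nonzero on a dense set. We prove that the map from the initial to the final density determines $F$ and $G$ on the states that the population visits, up to adding a function of time to $F$ and a constant to $G$. This is all that the map can determine. We also prove that the traces of the value function and the density on one wall of the box, recorded during an arbitrarily short time interval, determine $F$ in the same sense throughout the box and at all earlier times. No analyticity and no known equilibrium are required. The proof uses resonant interactions of CGO solutions generated by the initial distribution alone.
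\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Problem setup and background}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe Nash equilibria of a continuum of small, identical agents. We consider a \emph{closed} population, which no agent enters or leaves. The state space $\Omega'$ is a rectangular torus or a rectangular box of dimension $n\geq2$. The value function $u$ and the density $m$ solve
\begin{equation}\label{main}
\begin{cases}
-\p_tu-\Delta u+\frac12|\nabla u|^2=F(x,t,m(x,t)) &\text{in }\Omega'\times(0,T),\\
\p_tm-\Delta m-\dv(m\nabla u)=0 &\text{in }\Omega'\times(0,T),\\
\p_\nu u=\p_\nu m=0 &\text{on }\p\Omega'\times(0,T),\\
u(x,T)=G(x,m(x,T)),\quad m(x,0)=m_0(x) &\text{in }\Omega'.
\end{cases}
\end{equation}
The third line is void on the torus. The running cost $F$ may vary in time in an arbitrary smooth way, as tolls and congestion charges do. The terminal cost is $G$. The initial density belongs to
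\begin{equation}\label{O}
\mathcal O:=\Big\{m_0\text{ smooth}:\ m_0>0,\ \int_{\Omega'}m_0\,dx=1\Big\}.
\end{equation}

Liu and Zhang \cite{LZ1} posed the problem of recovering the running cost of a closed population when the experimenter can choose $m_0\in\mathcal O$ and nothing else. They observe $(u,m)$ on the whole boundary of a cylinder $\Omega\times(0,T)$, with $\Omega\subset\Omega'$, and seek $F$ inside it. We keep their inputs and ask whether a time-dependent cost can be recovered \emph{at times when the game is neither controlled nor observed}.

We use two measurement maps. The first records the final position of the population:
\begin{equation}\label{M}
\mathcal M_{F,G}(m_0):=m(\cdot,T).
\end{equation}
It does not involve the value function. For the second, fix a flat cross-section $\Sigma=\{x\in\overline{\Omega'}:x_1=\bar x\}$ and times $0\le t_1<t_2\le T$, and set
\begin{equation}\label{N}
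\mathcal N_{F,G}(m_0):=\big(u,\ m,\ \p_{x_1}u,\ \p_{x_1}m\big)\big|_{\Sigma\times(t_1,t_2)}.
\end{equation}
When $\Sigma$ is a wall of the box, the last two entries vanish and need not be measured.

We treat smooth monotone costs that are bounded below and satisfy $\p_m^2(mF)\neq0$ on a dense set. For these we show that $\mathcal M_{F,G}$ determines $G$, and determines $F$ for $0\le t\le T$. We also show that $\mathcal N_{F,G}$ determines $F$ for $0\le t\le t_2$, however small $t_2-t_1$ is. The costs are determined on the states that the population visits, up to additive terms independent of $(x,m)$. Such terms do not affect the behaviour of the agents.

\subsection{Technical developments and discussion}

Most uniqueness results for MFG costs rest on a Taylor expansion about one special equilibrium. Liu, Mou and Zhang \cite{LMZ} expand about the empty population, and so relax the constraint \eqref{O}. The papers \cite{LZ1,LZ3} keep the constraint and expand about the uniform density. There $G$ is given, and $F(x,m)$ is holomorphic in $m$ and vanishes at the uniform density. The data in \cite{LZ3}, namely $(u(\cdot,0),m(\cdot,T))$, are the closest to \eqref{M}. Costs $F(m)$ independent of $(x,t)$ are recovered under \eqref{O} in \cite{RSWZ}. Single-measurement results for time-independent coefficients are in \cite{Kl,ILY}.

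Time-dependent costs have been treated by observing the lateral boundary of the unknown region throughout the game. It is noted in \cite{LZ2} that the approach of \cite{LZ1} extends to them in this way. In \cite{LLZ1}, the higher Taylor coefficients of a holomorphic $F(x,t,m)$ are recovered from the lateral Cauchy data of an open population. We refer to \cite{LLZ2,Ren} for surveys. We know of no earlier result that recovers a smooth time-dependent cost, under the constraint \eqref{O}, outside the period of observation.

For a single parabolic equation, time-dependent coefficients are classically found by prescribing lateral data; see \cite{Is}. Initial-to-final problems for linear equations in $\R^n$ were studied by Caro and Ruiz \cite{CR} for the Schr\"odinger operator, and by Alberola, Aroua and Caro \cite{AAC} for the heat operator. In these settings a continuum of complex geometric optics (CGO) solutions is available. A closed population has only a discrete set of modes, and Runge approximation does not supply the others. Indeed, by the observability inequality \cite{FI}, a limit in $L^2(\Omega\times(0,T))$ of periodic solutions of the heat equation extends to a periodic solution for $t>0$. Thus even $e^{x_1+t}$ cannot be approximated.

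We use the nonlinearity to make up for the missing modes. There are three stages.

First, around any equilibrium we construct solutions of the linearized system of the form $e^{-|k|^2t+\ii k\cdot x}(a(t)+o(1))$, symmetrized in the case of a box. They are generated by initial perturbations of mean zero. The idea of seeking probing modes of this shape is due to \cite{LZ1}; our construction is independent of the one there. In a second game, the same perturbation could excite slowly decaying modes that overwhelm the probe. We show that equality of the data prevents this.

Second, two probes with frequencies $k$ and $k'$ drive the mode $l=k+k'+\xi$, and the response is of order one when $\omega=|l|^2-|k|^2-|k'|^2$ stays bounded. For $n\ge2$ we can send $k,k',l$ to infinity while $\xi$ is fixed and $\omega$ tends to any term of an arithmetic progression. The data then give enough Laplace moments of each Fourier coefficient of $e^{-u/2}\p_m^2(mF)$ to determine this function, up to a factor depending on time.

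Third, this function involves the unknown equilibrium as well as the unknown cost. We separate the two by differentiating once more with respect to $m_0$ and using the next terms in the expansion of the probes.

Several ingredients are known. The Hopf--Cole form of \eqref{main} is used in \cite{Gu,CLLP}. Nonlinear interaction as a tool for inverse problems goes back to \cite{KLU}; see \cite{LOSST} for resonant high-frequency waves of Schr\"odinger equations. The fact that nonresonant modes feel only the mean of a potential is familiar from \cite{FKT,MS}. Our weights are of the kinds used in \cite{LP} and \cite{FI}.

The resonance argument uses the explicit spectrum of the torus, so unlike \cite{LZ1} we do not treat general domains $\Omega'$. We also make no claim for $n=1$, for costs independent of $m$, or for times after $t_2$ in \eqref{N}.

Section~\ref{s2} states the results and Section~\ref{s3} solves the forward problem. The estimates and the probing modes are in Section~\ref{s4}, and Section~\ref{s5} proves the main theorems.

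\section{Preliminaries and statement of main results}\label{s2}

\subsection{Notations and basic setting}

Fix $n\ge2$ and $\ell_1,\dots,\ell_n>0$. Let
\[
\T=\R^n\Big/\prod_{i=1}^n2\ell_i\Z,\qquad \Lat=\prod_{i=1}^n\frac{\pi}{\ell_i}\Z .
\]
In the \emph{periodic case}, $\Omega'=\T$ and $\Gamma$ is the trivial group. In the \emph{reflecting case}, $\Omega'=\prod_i(0,\ell_i)$ and $\Gamma$ is the group of sign changes of the coordinates. A function on $\Omega'$, possibly depending on further variables, is called \emph{smooth} if it is the restriction of a $\Gamma$-invariant $C^\infty$ function on $\T$. In a box this is a compatibility condition: the normal derivatives of odd order vanish on the walls. In both cases we work on $\T$, with $dx$ normalized to have mass one.

For $p\in\Lat$ write $\co{v}{p}=\int_\T ve^{-\ii p\cdot x}dx$. For functions of $x$ and of $(x,t)$ respectively, set
\[
\|v\|_A=\sum_{p\in\Lat}|\co vp|,\qquad
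\|v\|_{t_*}=\sum_{p\in\Lat}\ \sup_{0\le t\le t_*}|\co{v(t)}{p}|.
\]
These norms are submultiplicative, dominate the supremum norm, and are finite on smooth functions.

\subsection{Admissible class}

\begin{defi}
We write $(F,G)\in\mathcal A$ if $F(x,t,z)$ and $G(x,z)$ are real and smooth for $0\le t\le T$ and $z>0$, are bounded below, and satisfy $\p_zF\ge0$ and $\p_zG\ge0$. We call $F$ \emph{nondegenerate} if $\p_z^2(zF)\neq0$ on a dense subset of $\T\times[0,T]\times(0,\infty)$.
\end{defi}

\begin{rmk}
Nondegeneracy holds if the total cost $zF$ is strictly convex in $z$. An example is $F=V(x,t)+B(x,t)z^\alpha$ with $B>0$ and $\alpha>0$. It also holds for every admissible $F$ that is real-analytic and nonconstant in $z$ for each $(x,t)$. Otherwise $F(x,t,\cdot)=c_1-c_2/z$ with $c_2>0$ at some point $(x,t)$, and this is not bounded below.
\end{rmk}

For $(F,G)\in\mathcal A$ and $m_0\in\mathcal O$, the system \eqref{main} has a unique smooth solution with $m>0$; see Theorem~\ref{forward}.

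\subsection{Main unique identifiability results}

Let $\mathcal H\subset\mathcal O$ be nonempty, convex and relatively open in the $C^\infty$ topology. It may be all of $\mathcal O$, or a small neighbourhood of one density. Given $(F_j,G_j)\in\mathcal A$, $j=1,2$, let $(u_j,m_j)$ be the two equilibria with initial density $m_0$. The set of states visited at time $t$ is
\[
\mathcal V_t:=\big\{(x,m_1(x,t)):\ x\in\overline{\Omega'},\ m_0\in\mathcal H\big\}.
\]

\begin{thm}\label{thmM}
Let $n\geq 2$ and $(F_j,G_j)\in\mathcal A$, $j=1,2$, with $F_1$ nondegenerate. Then $\mathcal M_{F_1,G_1}=\mathcal M_{F_2,G_2}$ on $\mathcal H$ if and only if there are $c\in C^\infty([0,T])$ and $c_T\in\R$ such that
\begin{align}
F_1(x,t,z)-F_2(x,t,z)&=c(t) &&\text{for }(x,z)\in\mathcal V_t,\label{Fid}\\
G_1(x,z)-G_2(x,z)&=c_T &&\text{for }(x,z)\in\mathcal V_T,\label{Gid}
\end{align}
where \eqref{Fid} holds for all $t\in[0,T]$. In that case $m_1=m_2$ and $\nabla u_1=\nabla u_2$ for all $m_0\in\mathcal H$.
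\end{thm}

\begin{thm}\label{thmN}
Let $n\geq 2$ and $(F_j,G_j)\in\mathcal A$, $j=1,2$, with $F_1$ nondegenerate. Let $0\le t_1<t_2\le T$, and suppose that $\mathcal N_{F_1,G_1}=\mathcal N_{F_2,G_2}$ on $\mathcal H$. Then \eqref{Fid} holds for all $t\in[0,t_2]$, with a smooth function $c$ that vanishes on $[t_1,t_2]$. Moreover, $m_1=m_2$ and $\nabla u_1=\nabla u_2$ on $\Omega'\times[0,t_2]$ for all $m_0\in\mathcal H$. If $t_2=T$, then also $G_1=G_2$ on $\mathcal V_T$.
\end{thm}

In the subdomain geometry of \cite{LZ1}, lateral Dirichlet traces alone suffice if the costs are known in the surrounding region.

\begin{cor}\label{cor}
In the reflecting case, let $\Omega$ be a nonempty open set with smooth boundary and $\overline\Omega\subset\Omega'$. Let $(F_j,G_j)$ be as in Theorem~\ref{thmN}, with $F_1=F_2$ and $G_1=G_2$ for $x\in\Omega'\setminus\Omega$. If $(u_1,m_1)=(u_2,m_2)$ on $\p\Omega\times(0,T)$ for all $m_0\in\mathcal H$, then \eqref{Fid} and \eqref{Gid} hold with $c\equiv0$ on $[0,T]$ and $c_T=0$.
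\end{cor}

\begin{rmk}\label{analytic}
If the costs are real-analytic in $z$, these identities hold for all $x$ and all $z>0$; see the end of Section~\ref{s5}. If in addition $F_j(x,t,1)=0$, which is the normalization of \cite{LZ1}, then $c\equiv0$.
\end{rmk}

\section{Auxiliary results on the forward problem}\label{s3}

The results of this section are of a known type \cite{LL,CLLP}. We give proofs because we allow a local terminal cost and impose no growth condition.

Put $\phi=e^{-u/2}$ and $\psi=me^{u/2}$, so that $m=\phi\psi$. The map $z\mapsto ze^{G(x,z)/2}$ is an increasing diffeomorphism of $(0,\infty)$. Let $Z(x,\cdot)$ be its inverse and let $\gamma(x,\psi)=Z(x,\psi)/\psi$. Then \eqref{main} is equivalent to
\begin{equation}\label{HC}
\begin{cases}
\p_t\psi-\Delta\psi+\frac12F(x,t,\phi\psi)\psi=0,\qquad &\phi\psi=m_0\ \text{ at }t=0,\\
-\p_t\phi-\Delta\phi+\frac12F(x,t,\phi\psi)\phi=0, &\phi=\gamma(x,\psi)\ \text{ at }t=T.
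\end{cases}
\end{equation}
Along a solution we set
\[
f=\p_zF,\qquad q=\tfrac12\p_z(zF),\qquad \Pi=\p_z^2(zF),\qquad\text{evaluated at }(x,t,m(x,t)).
\]
We also write $\bar q(t)=\int_\T q\,dx$ and $q^\circ=q-\bar q$. Denote the variations of $\psi$ and $\phi$ by $\eta$ and $\zeta$. The linearized problem with sources is
\begin{gather}
\p_t\eta-\Delta\eta+q\eta+\tfrac12f\psi^2\zeta=S_1,\qquad
-\p_t\zeta-\Delta\zeta+q\zeta+\tfrac12f\phi^2\eta=S_2,\label{L}\\
\zeta=\gamma_\psi\,\eta+S_3\quad\text{at }t=T,\label{LT}\\
\phi\eta+\psi\zeta=h\quad\text{at }t=0.\label{L0}
\end{gather}
When $S_1=S_2=S_3=0$, the functions $w=-2\zeta/\phi$ and $\mu=\phi\eta+\psi\zeta$ satisfy
\begin{equation}\label{wmu}
-\p_tw-\Delta w+\nabla u\cdot\nabla w=f\mu,\qquad
\p_t\mu-\Delta\mu-\dv(\mu\nabla u+m\nabla w)=0,
\end{equation}
with $w(T)=\p_zG\,\mu(T)$ and $\mu(0)=h$.

\begin{lem}\label{iso}
Let $(\phi,\psi)$ be a smooth positive solution of \eqref{HC}, and let $s>2$ be a non-integer. For $S_1,S_2\in C^{s-2,s/2-1}$ and $S_3,h\in C^s$, the problem \eqref{L}--\eqref{L0} has a unique solution in $(C^{s,s/2})^2$.
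\end{lem}

\begin{proof}
The terms of order zero in \eqref{L} are compact perturbations. Without them, solving the two heat equations reduces \eqref{LT}--\eqref{L0} to an equation for $(\eta(0),\zeta(T))\in(C^s)^2$ of the form identity plus smoothing. So the problem is Fredholm of index zero. For a real solution with zero data, \eqref{wmu} gives
\[
\int_\T\p_zG\,\mu(T)^2\,dx+\int_0^T\!\!\int_\T\big(f\mu^2+m|\nabla w|^2\big)\,dx\,dt=\int_\T w(0)\mu(0)\,dx=0 .
\]
Hence $\nabla w=0$. The second equation of \eqref{wmu} now gives $\mu=0$, and the first gives $w=0$.
\end{proof}

\begin{thm}\label{forward}
Let $(F,G)\in\mathcal A$. For every smooth $m_0>0$, of any mass, \eqref{HC} has a unique smooth positive solution. It depends smoothly on $m_0$ in every H\"older norm, and $\int_\T m\,dx$ is constant in time.
\end{thm}

\begin{proof}
Conservation of mass is clear. If $\delta$ denotes the difference of two solutions $(u,m)$ and $(u',m')$, the Lasry--Lions identity reads
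\begin{equation}\label{LLid}
\int\delta G\,\delta m\big|_{t=T}\,dx+\iint\Big(\delta F\,\delta m+\frac{m+m'}2|\nabla\delta u|^2\Big)dx\,dt=0 .
\end{equation}
So $\nabla\delta u=0$, whence $\delta m=0$ and $\delta u=0$. Uniqueness also gives $\Gamma$-invariance.

After adding constants we may assume $F,G\ge0$. We apply the continuity method to $(\epsilon F,\epsilon G)$, $0\le\epsilon\le1$. For $\epsilon=0$ the solution is $(u,m)=(0,e^{t\Delta}m_0)$. Openness and smooth dependence follow from Lemma~\ref{iso} and the implicit function theorem. It remains to prove a priori bounds. They will be uniform in $\epsilon$, which we omit.

We have $u\ge0$. Put $K=\max m_0$ and $I=\iint F+\int G$, evaluated along the solution. Integrating the first equation of \eqref{main} gives $\int u(t)\,dx\le I$. Testing it with $m$ gives
\[
\iint mF+\int m(T)G\le\int m_0u(0)\le KI .
\]
By monotonicity, $F(x,t,z)\le F(x,t,2K)+zF(x,t,z)/(2K)$, and likewise for $G$. Thus $I\le C+I/2$, and $\int u(t)\,dx\le C$ for all $t$.

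Let $M=\max u(\cdot,0)$. Since $\psi$ is a subsolution of the heat equation, $\psi\le Ke^{M/2}$. Where $u\ge M-1$ we therefore have $m\le2K$, and so $F,G\le C_0$ for some $C_0\geq1$. Suppose that $M>C_0+1$. Then $y=(u-M+1)_+$ vanishes at $t=T$ and satisfies $-\p_ty-\Delta y\le C_0$, so $y\le C_0T$. With $t_0=\min\{T,1/(2C_0)\}$ we obtain
\[
1=\max y(\cdot,0)\le\frac12+C\int y(t_0)\,dx\le\frac12+C\,\big|\{u(t_0)>M-1\}\big|\le\frac12+\frac C{M-1}.
\]
Hence $M\le C$ in all cases. Consequently $\psi$, $m$, $F$ and $G$ are bounded, and the maximum principle confines $\phi$ and $\psi$ to a compact subset of $(0,\infty)$.

Interior parabolic estimates now bound $\psi(T)$ and $\phi(0)$ in $C^{3/2}$. The end conditions in \eqref{HC} give the same bounds for $\phi(T)$ and $\psi(0)$, and hence bounds for $\phi,\psi$ in $C^{3/2,3/4}$. Repeating this argument with the Schauder estimates bounds all derivatives.
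\end{proof}

\section{A-priori estimates and analysis of the linearized systems}\label{s4}

In this section we fix one game and one $m_0\in\mathcal H$.

\subsection{Higher-order linearization}

Let $\mathcal S(m_0)=(\psi,\phi)$. A \emph{direction} is a complex-valued, smooth, $\Gamma$-invariant function of mean zero. Given directions $h_1,h_2,h_{12}$, define the first and second variations
\begin{align*}
(\eta^{(i)},\zeta^{(i)})&=D\mathcal S(m_0)h_i,\qquad i=1,2,\\
(\eta^{(1,2)},\zeta^{(1,2)})&=D^2\mathcal S(m_0)(h_1,h_2)+D\mathcal S(m_0)h_{12}.
\end{align*}
For real directions these are derivatives along the family $m_0+\varepsilon_1h_1+\varepsilon_2h_2+\varepsilon_1\varepsilon_2h_{12}$, which lies in $\mathcal H$ for small $\varepsilon$. Complex directions are handled by linearity and bilinearity. So every identity valid on $\mathcal H$ may be differentiated in these directions.

The first variations solve \eqref{L}--\eqref{L0} with zero sources and $h=h_i$. The second variation solves the same problem with
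\begin{equation}\label{second}
\begin{gathered}
S_1=-\tfrac12\phi\,\Pi\,\eta^{(1)}\eta^{(2)}+\mathcal R,\qquad S_3=\gamma_{\psi\psi}\,\eta^{(1)}\eta^{(2)}\big|_{t=T},\\
h=h_{12}-\big(\zeta^{(1)}\eta^{(2)}+\zeta^{(2)}\eta^{(1)}\big)\big|_{t=0}.
\end{gathered}
\end{equation}
Here $\mathcal R$ is a combination of $\eta^{(1)}\zeta^{(2)}$, $\zeta^{(1)}\eta^{(2)}$ and $\zeta^{(1)}\zeta^{(2)}$ with fixed smooth coefficients. The source $S_2$ is such a combination of these three products and $\eta^{(1)}\eta^{(2)}$.

\subsection{A-priori estimates}

For a parameter $\Lambda>0$ we write $\wt v=e^{\Lambda t}v$, and $\wt S_3=e^{\Lambda T}S_3$. All constants below are independent of $\Lambda$.

\begin{lem}\label{time}
There are $\Lambda_0$ and $C$ such that the following holds for $\Lambda\ge\Lambda_0$.
\begin{enumerate}
\item[(a)] Let $0<t_*\le T$, and let $(\eta,\zeta)$ be a smooth solution of \eqref{L} and \eqref{L0} on $[0,t_*]$. Put
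\[
E=\|h\|_A+\|\wt\eta(t_*)\|_A+\|\wt\zeta(t_*)\|_A+\|\wt S_1\|_{t_*}+\|\wt S_2\|_{t_*}.
\]
Then $\|\wt\eta\|_{t_*}\le CE$, and $\|\wt\zeta\|_t\le C\big(\Lambda^{-1}+e^{-\Lambda(t_*-t)}\big)E$ for $0\le t\le t_*$.
\item[(b)] For smooth $\Gamma$-invariant sources, \eqref{L}--\eqref{LT} has a smooth $\Gamma$-invariant solution with
\begin{align*}
\|\wt\eta\|_T&\le C\|\wt S_1\|_T+C\Lambda^{-1}\big(\|\wt S_2\|_T+\|\wt S_3\|_A\big),\\
\|\wt\zeta\|_T&\le C\big(\|\wt S_1\|_T+\|\wt S_2\|_T+\|\wt S_3\|_A\big).
\end{align*}
\end{enumerate}
\end{lem}

\begin{proof}
We use three facts about scalar equations on $[0,t_*]$, for $\lambda\in\R$ and $\tau\ge1$.
\begin{enumerate}
\item[(i)] Every solution of $y'+(\lambda-\tau t)y=g$ satisfies
\[
\sup|y|\le|y(0)|+|y(t_*)|+2\tau^{-1/2}\sup|g|.
\]
To see this, integrate forward from $0$ where $\tau t\le\lambda$, and backward from $t_*$ elsewhere. The propagator from $s$ to $t$ is then at most $e^{-\tau(t-s)^2/2}$.
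\item[(ii)] The solution of $y'+(\lambda+\tau t)y=g$ that vanishes at the point of $[0,t_*]$ nearest to $-\lambda/\tau$ satisfies $\sup|y|\le2\tau^{-1/2}\sup|g|$ and $\sup|y|\le\int|g|\,dt$. Here we integrate away from that point, and the propagator has the same bound.
\item[(iii)] If $-y'+\lambda(t)y=g$ and $\lambda(t)\ge\lambda_0>0$, then
\[
|y(t)|\le e^{-\lambda_0(t_*-t)}|y(t_*)|+\lambda_0^{-1}\sup|g|.
\]
\end{enumerate}

(a) Let $\varpi=e^{\Lambda t+\tau t^2/2}$, $X=\|\varpi\eta\|_{t_*}$ and $Y=\|\varpi\zeta\|_{t_*}$. Apply (i) to $\co{\varpi\eta}p$ with $\lambda=|p|^2-\Lambda$, and (iii) to $\co{\varpi\zeta}p$ with $\lambda_0=\Lambda$. Sum over $p$ and use \eqref{L0} to bound $\eta(0)$. This gives
\begin{align*}
X&\le C(\|h\|_A+Y)+\|\varpi\eta(t_*)\|_A+C\tau^{-1/2}\big(X+Y+\|\varpi S_1\|_{t_*}\big),\\
Y&\le\|\varpi\zeta(t_*)\|_A+C\Lambda^{-1}\big(X+Y+\|\varpi S_2\|_{t_*}\big),
\end{align*}
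with $C$ independent of $\tau$ and $t_*$. Fix $\tau$ and $\Lambda_0$ large. Then $X+Y\le CE$. A second use of (iii) gives the bound for $\|\wt\zeta\|_t$.

(b) Now let $\varpi=e^{\Lambda t-\tau t^2/2}$ and $\Lambda\ge2\tau T$. Given $\eta$, write the solution of the second equation of \eqref{L} and of \eqref{LT} as $\zeta=\mathcal Z\eta+\zeta_S$, where $\mathcal Z$ is linear and $\zeta_S$ corresponds to $\eta=0$. For large $\Lambda$, fact (iii) with $\lambda_0=\Lambda/2$ gives $\|\varpi\mathcal Z\eta\|_T\le C\|\varpi\eta\|_T$ and
\[
\|\varpi\zeta_S\|_T+\Lambda\sum_p\int_0^T|\co{\varpi\zeta_S}p|\,dt\le C\big(\|\varpi S_2\|_T+\|\varpi(T)S_3\|_A\big),
\]
with $C$ independent of $\tau$. Let $\mathcal G$ be the right inverse of $\p_t-\Delta$ defined on each Fourier mode by (ii). We solve
\[
\eta=\mathcal G\big(S_1-\tfrac12f\psi^2\zeta_S\big)-\mathcal G\big(q\eta+\tfrac12f\psi^2\mathcal Z\eta\big).
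\]
The operator acting on $\eta$ on the right has norm at most $C\tau^{-1/2}$ for the norm $\|\varpi\,\cdot\|_T$. For a fixed large $\tau$ there is thus a solution. The two bounds in (ii), applied to the terms with $S_1$ and $\zeta_S$ respectively, give the stated estimates.

The construction commutes with $\Gamma$. Also $\co{\eta(0)}p=0$ for $|p|^2\ge\Lambda$, so $\eta(0)$ is smooth. Parabolic regularity, applied alternately to $\eta$ and $\zeta$, shows that the solution is smooth.
\end{proof}

The next estimate converts data on a cross-section into the end values required in Lemma~\ref{time}(a).

\begin{lem}\label{wall}
Let $(\eta,\zeta)$ be a smooth solution of \eqref{L} that vanishes, together with its $x_1$-derivative, on $\{x_1=\bar x\}\times(t_1,t_2)$. For each compact interval $J\subset(t_1,t_2)$,
\[
\int_J\big(\|\wt\eta(t)\|_A+\|\wt\zeta(t)\|_A\big)dt+\sup_{p\in\Lat}|p_1|\,\big\|\co{\wt\eta}p\big\|_{L^2(J)}
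\le C\big(\|\wt S_1\|_{t_2}+\|\wt S_2\|_{t_2}\big).
\]
\end{lem}

\begin{proof}
Put $s=x_1-\bar x+1\in[1,1+2\ell_1]$. By periodicity the Cauchy data vanish at both ends of this interval. Let
\[
\vartheta(t)=\frac1{(t-t_1)(t_2-t)},\qquad \varphi=\tau\vartheta(t)\big(s^2-(2+2\ell_1)^2\big)<0 .
\]
Let $v(s,t)$ be smooth with $v=v_s=0$ at both ends, let $\lambda\in\R$, and put $y=e^\varphi v$. Then $e^\varphi(\pm\p_t-\p_s^2+\lambda)v=P_1y+P_2y$, where
\[
P_1=-\p_s^2+\lambda-\varphi_s^2\mp\varphi_t,\qquad P_2=\pm\p_t+2\varphi_s\p_s+\varphi_{ss}.
\]
Integration by parts gives
\[
2\operatorname{Re}\langle P_1y,P_2y\rangle=\iint4\varphi_{ss}|y_s|^2+\big(4\varphi_s^2\varphi_{ss}\pm4\varphi_s\varphi_{st}+\varphi_{tt}\big)|y|^2\,ds\,dt,
\]
in which $\lambda$ does not appear. We have $\varphi_{ss}=2\tau\vartheta$, $\varphi_s\ge2\tau\vartheta$, $|\vartheta'|\le C\vartheta^2$ and $|\vartheta''|\le C\vartheta^3$. So for large $\tau$, uniformly in $\lambda$,
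\[
\tau^{3/2}\|e^\varphi v\|_{L^2}+\tau^{1/2}\|e^\varphi v_s\|_{L^2}\le C\|e^\varphi(\pm\p_t-\p_s^2+\lambda)v\|_{L^2}.
\]
Apply this to the Fourier coefficients of $\wt\eta$ and $\wt\zeta$ in $(x_2,\dots,x_n)$, with frequency $p'$ and $\lambda=|p'|^2\mp\Lambda$. Sum over $p'$. Multiplication by a smooth function is bounded for the norm $\sum_{p'}\|e^\varphi\,\cdot\|_{L^2}$, uniformly in $\tau$. Hence the terms of order zero in \eqref{L} are absorbed when $\tau$ is fixed large.

This bounds the sum over $p'$ of the norms of these coefficients in $L^2(J;H^1_{x_1})$. The lemma follows, by the Cauchy--Schwarz inequality in $p_1$ for the first term.
\end{proof}

\subsection{Construction of CGO solutions}

A sequence $k=k_N$ in $\Lat$ is \emph{nonresonant} if $|k\cdot r|\to\infty$ for every $r\in\Lat\setminus\{0\}$. From now on, limits and the symbols $o$ and $O$ refer to $N\to\infty$. Put
\[
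E_k=\sum_{g\in\Gamma}e^{\ii gk\cdot x}.
\]
Each coordinate of a nonresonant sequence tends to infinity in modulus. So $|gk-k|\to\infty$ unless $g$ is the identity. If a unit vector $\theta$ is orthogonal to no nonzero element of $\Lat$, then every sequence with $|k|\to\infty$ and $k/|k|\to\theta$ is nonresonant. Such $\theta$ are dense in the sphere.

\begin{thm}\label{CGO}
Let $a(t)=\exp(-\int_0^t\bar q)$.
\begin{enumerate}
\item[(a)] Let $k$ be nonresonant and $\Lambda=|k|^2$. There are directions $h_k$ whose first variations satisfy
\[
\|\wt\eta-aE_k\|_T\to0,\qquad\|\wt\zeta\|_T=O(1),\qquad\|\wt\zeta\|_t=O(\Lambda^{-1})\ \text{ for }t<T.
\]
In particular, $\|h_k-\phi(\cdot,0)E_k\|_A\to0$.
\item[(b)] Let $k,k'$ be nonresonant, $h_1=h_k$, $h_2=h_{k'}$ and $\Lambda=|k|^2+|k'|^2$. There are directions $h_{12}$ for which $\|\wt\eta^{(1,2)}\|_T+\|\wt\zeta^{(1,2)}\|_T=O(1)$.
\end{enumerate}
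\end{thm}

\begin{proof}
(a) Let $R_N\to\infty$ so slowly that the minimum of $\big|2k\cdot r+|r|^2\big|$ over $r\in\Lat$, $0<|r|\le R_N$, tends to infinity. Put
\[
\rho=-\sum_{0<|r|\le R_N}\frac{\co qr\,e^{\ii r\cdot x}}{2k\cdot r+|r|^2},\qquad v=a(t)e^{-\Lambda t+\ii k\cdot x}(1+\rho).
\]
Then $\|\rho\|_T+\|\p_t\rho\|_T\to0$, and
\[
e^{\Lambda t}(\p_t-\Delta+q)v=ae^{\ii k\cdot x}\Big(\sum_{|r|>R_N}\co qr\,e^{\ii r\cdot x}+\p_t\rho+q^\circ\rho\Big)
\]
tends to zero in $\|\cdot\|_T$. Let $\eta^0(x,t)=\sum_{g\in\Gamma}v(gx,t)$. Apply Lemma~\ref{time}(b) with
\[
S_1=-(\p_t-\Delta+q)\eta^0,\qquad S_2=-\tfrac12f\phi^2\eta^0,\qquad S_3=\gamma_\psi\,\eta^0(T),
\]
and add $(\eta^0,0)$ to the result. We obtain a solution of \eqref{L}--\eqref{LT} without sources, with $\|\wt\eta-aE_k\|_T\to0$ and $\|\wt\zeta\|_T=O(1)$.

It remains to make its initial datum $h$ have mean zero. By conservation of mass, the mean $\bar h$ satisfies
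\[
e^{\Lambda T}\bar h=\int_\T(\phi+\psi\gamma_\psi)\,\wt\eta\big|_{t=T}\,dx\to0 .
\]
Subtract $\bar h$ times the fixed solution of \eqref{L}--\eqref{L0} with zero sources and initial datum $1$. This changes $(\wt\eta,\wt\zeta)$ by $o(1)$ in $\|\cdot\|_T$. The bound for $\|\wt\zeta\|_t$ follows from Lemma~\ref{time}(a).

(b) By (a), the weighted sources $\wt S_1,\wt S_2,\wt S_3$ of the second variation are $O(1)$. Lemma~\ref{time}(b) gives a solution with $\|\wt\eta\|_T+\|\wt\zeta\|_T=O(1)$. By Lemma~\ref{iso}, it is the second variation for the function $h_{12}$ defined by \eqref{L0} and \eqref{second}. Conservation of mass shows that the mean of $h_{12}$ is $O(e^{-\Lambda T})$. We remove it as in (a).
\end{proof}

The next lemma says that a nonresonant mode of a bounded solution feels only the mean of $q$.

\begin{lem}\label{avg}
Let $l$ be nonresonant and $|l|^2-\Lambda\to\omega\in\R$. Let $(\p_t-\Delta+q)\eta=S$ on $[0,t_*]$, with $\|\wt\eta\|_{t_*}+\|\wt S\|_{t_*}=O(1)$.
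\begin{enumerate}
\item[(a)] For $r\in\Lat\setminus\{0\}$ and $0<t<t_*$ we have $\co{\wt\eta(t)}{l+r}\to0$. This also holds at $t=0$ if $l\cdot r\to-\infty$, and at $t=t_*$ if $l\cdot r\to+\infty$.
\item[(b)] The functions $y=\co{\wt\eta}l$ are uniformly Lipschitz on $[0,t_*]$, and
\[
y'+(\omega+\bar q)y-\co{\wt S}l\to0\quad\text{in }L^1(0,t_*).
\]
\end{enumerate}
\end{lem}

\begin{proof}
The function $y_r=\co{\wt\eta}{l+r}$ is bounded and satisfies $y_r'+\lambda y_r=O(1)$, where $\lambda=|l+r|^2-\Lambda=2l\cdot r+O(1)$. Integrating forward when $\lambda>0$ and backward when $\lambda<0$ proves (a). The equation for $y$ is
\[
y'+(|l|^2-\Lambda+\bar q)y=\co{\wt S}l-\sum_{r\ne0}\co q{-r}\,y_r .
\]
Since $\|q\|_{t_*}<\infty$, part (b) follows from (a) by dominated convergence.
\end{proof}

Finally, we find triples of frequencies that resonate with one another although each is nonresonant.

\begin{lem}\label{triples}
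There is $\sigma>0$ with the following property. For every $\xi\in\Lat$ and every integer $d\ge0$, there are nonresonant sequences $k,k'$ such that $l=k+k'+\xi$ is nonresonant and
\[
|l|^2-|k|^2-|k'|^2\to2d\sigma-|\xi|^2 .
\]
\end{lem}

\begin{proof}
Let $\mathbf b_i=(\pi/\ell_i)e_i$, $\kappa_i=|\mathbf b_i|^2$, and
\[
P=N\mathbf b_1+(N^2+1)\mathbf b_2+\sum_{i\ge3}N^i\mathbf b_i .
\]
This is a primitive lattice vector. It is nonresonant, because $P\cdot r$ is a nonconstant polynomial in $N$ for $r\neq0$.

The group $P\cdot\Lat$ contains $N\kappa_1\Z+(N^2+1)\kappa_2\Z$. If $\kappa_1/\kappa_2$ is irrational, this group is dense, and we take $\sigma=1$. Otherwise let $\sigma$ be a common positive integer multiple of $\kappa_1$ and $\kappa_2$. Then $\sigma=(N^2+1)\sigma-N^2\sigma$ lies in the group. In both cases there is $P_0\in\Lat$ with $|P\cdot P_0-d\sigma|<1/N$.

No element of the finite set $D=\{r\in\Lat:0<|r|<|P|\}$ is parallel to $P$. As $n\ge2$, there is $v\perp P$ with $v\cdot r\ne0$ for all $r\in D$. By Dirichlet's approximation theorem, there are arbitrarily large $s$ and $P_s\in\Lat$ with $|P_s-sv|<1/(N|P|)$. For such an $s$, large enough, the vector $P'=P_0+P_s$ satisfies
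\[
|P\cdot P'-d\sigma|<2/N,\qquad |P'\cdot r|\ge N,\quad|(P+P')\cdot r|\ge N\quad(r\in D).
\]
So $P'$ and $P+P'$ are nonresonant. Take $k=P-\xi$ and $k'=P'-\xi$. Then $l=P+P'-\xi$, and $|l|^2-|k|^2-|k'|^2=2P\cdot P'-|\xi|^2$.
\end{proof}

\section{Proofs of Theorems \ref{thmM} and \ref{thmN}}\label{s5}

We treat the two theorems together. In \emph{case M} the maps \eqref{M} agree on $\mathcal H$, and we put $t_*=T$. In \emph{case N} the maps \eqref{N} agree on $\mathcal H$, and $t_*$ is any point of $(t_1,t_2)$. A subscript $j=1,2$ indicates the game.

We always construct the directions of Theorem~\ref{CGO} for the first game and use them in both games. The weight in $\wt v$ is $\Lambda=|k|^2$ for the first variation along $h_k$, and $\Lambda=|k|^2+|k'|^2$ for the second variation.

In case M, the equality $m_1(T)=m_2(T)$ gives
\begin{equation}\label{R}
\psi_2=R(x,\psi_1),\qquad\phi_2=\gamma_2(x,\psi_2)\qquad\text{at }t=T,
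\end{equation}
where $R(x,\cdot)=Z_2(x,\cdot)^{-1}\circ Z_1(x,\cdot)$ is smooth and independent of $m_0$.

We first show that a probe for one game is also a probe for the other.

\begin{lem}\label{transfer}
For each $m_0\in\mathcal H$, the ratio $\varkappa=\phi_1(\cdot,0)/\phi_2(\cdot,0)$ is constant. The weighted first and second variations of both games are $O(1)$ in $\|\cdot\|_{t_*}$. Moreover, with
\[
a_1=\exp\Big(-\int_0^t\bar q_1\Big),\qquad a_2=\varkappa\exp\Big(-\int_0^t\bar q_2\Big),
\]
we have, for $t<t_*$ and $j=1,2$,
\begin{equation}\label{both}
\|\wt\eta_j^{(1)}-a_jE_k\|_t\to0,\qquad\|\wt\zeta_j^{(1)}\|_t=O(|k|^{-2}),\qquad\|\wt\zeta_j^{(1,2)}\|_t\to0 .
\end{equation}
\end{lem}

\begin{proof}
\emph{Boundedness in case M.} Differentiating \eqref{R} bounds the weighted first variation of the second game at $t=T$. Lemma~\ref{time}(a) then bounds it on $[0,T]$. This controls the sources \eqref{second}, and the same argument applies to the second variation.

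\emph{Boundedness in case N.} The difference of the two first variations has zero Cauchy data on $\{x_1=\bar x\}\times(t_1,t_2)$. It solves \eqref{L} for the second game, with sources that are combinations of $\eta_1^{(1)}$ and $\zeta_1^{(1)}$ with smooth coefficients. Fix $t'\in(t_*,t_2)$. Lemma~\ref{wall} provides a time in $(t',t_2)$, depending on $N$, at which the weighted difference is $O(1)$ in $\|\cdot\|_A$. By Lemma~\ref{time}(a), the weighted first variation of the second game is $O(1)$ in $\|\cdot\|_{t'}$. So the weighted sources of both second variations are bounded on $[0,t']$. We repeat the argument for the second variations, with $t'$ in place of $t_2$.

In both cases, the last two claims in \eqref{both} now follow from Lemma~\ref{time}(a).

\emph{The ratio $\varkappa$.} By \eqref{L0}, $\eta_2^{(1)}(0)=\varkappa E_k+o(1)$ in $\|\cdot\|_A$. Given $r\in\Lat\setminus\{0\}$, choose a nonresonant $k$ with $k\cdot r\to-\infty$. The coefficient $\co{\eta_2^{(1)}(0)}{k+r}$ tends to $\co\varkappa r$. By Lemma~\ref{avg}(a) it also tends to zero. So $\varkappa$ is constant.

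\emph{Convergence.} Apply Theorem~\ref{CGO}(a) to the second game and multiply by $\varkappa$. This gives a solution $(\eta^*,\zeta^*)$ with $\|\wt\eta^*-a_2E_k\|_T\to0$, whose initial datum is $h_k+o(1)$ in $\|\cdot\|_A$. Fix $L>0$. Apply Lemma~\ref{time}(a), with $\Lambda-L$ in place of $\Lambda$, to $(\eta_2^{(1)}-\eta^*,\zeta_2^{(1)}-\zeta^*)$. We get
\[
\limsup_{N\to\infty}\|\wt\eta_2^{(1)}-\wt\eta^*\|_t\le Ce^{-L(t_*-t)},
\]
with $C$ independent of $L$. Let $L\to\infty$.
\end{proof}

The key step extracts a pointwise identity from the resonant interaction.

\begin{lem}\label{key}
For each $m_0\in\mathcal H$,
\begin{equation}\label{keyid}
a_1\phi_1\Pi_1=a_2\phi_2\Pi_2\qquad\text{on }\T\times[0,t_*].
\end{equation}
\end{lem}

\begin{proof}
Fix $\xi$ and $d$, take $k,k',l$ from Lemma~\ref{triples}, and put $\omega=2d\sigma-|\xi|^2$. All coordinates of $k$, $k'$ and $k+k'$ tend to infinity in modulus. So $|l-gk-g'k'|\to\infty$ unless $g$ and $g'$ are both the identity. Hence
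\begin{equation}\label{pick}
\co{vE_kE_{k'}}l\to\co v\xi\qquad\text{for every smooth }v .
\end{equation}

Set $y_j=a_j^{-1}\co{\wt\eta_j^{(1,2)}}l$. Apply Lemma~\ref{avg}(b) with $S=S_1-\frac12f_j\psi_j^2\zeta_j^{(1,2)}$, where $S_1$ is given by \eqref{second}. By Lemma~\ref{transfer}, each weighted term containing a factor $\zeta$ is bounded, and tends to zero for $t<t_*$. Using \eqref{both}, \eqref{pick} and $a_j'=-\bar q_ja_j$, we find
\begin{equation}\label{ode}
y_j'+\omega y_j+\tfrac12\co{a_j\phi_j\Pi_j}\xi\to0\qquad\text{in }L^1(0,t_*).
\end{equation}

We compare the end values. At $t=0$, \eqref{L0} and \eqref{second} give $\eta_2^{(1,2)}=\varkappa\eta_1^{(1,2)}+o(1)$. So $y_2(0)-y_1(0)\to0$. We claim that $y_2(t_*)-y_1(t_*)$ tends to a number $\beta_\xi$ that does not depend on $d$.

In case N, let $J\subset(t_1,t_2)$ be a compact interval with right endpoint $t_*$. Apply Lemma~\ref{wall} as in the preceding proof. Since $|k_1|,|l_1|\to\infty$, both $\co{\wt\eta_1^{(1)}-\wt\eta_2^{(1)}}k$ and $\co{\wt\eta_1^{(1,2)}-\wt\eta_2^{(1,2)}}l$ tend to zero in $L^2(J)$. They are uniformly Lipschitz, so they tend to zero uniformly on $J$. The first limit gives $a_1=a_2$ on $J$. The second then gives $\beta_\xi=0$.

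In case M, \eqref{R} gives at $t=T$
\[
\eta_2^{(1)}=R_\psi\eta_1^{(1)},\qquad\eta_2^{(1,2)}=R_\psi\eta_1^{(1,2)}+R_{\psi\psi}\eta_1^{(1)}\eta_1^{(2)} .
\]
The first relation holds for every nonresonant $k$, and implies that $\co{\wt\eta_2^{(1)}(T)}{k+r}\to a_1(T)\co{R_\psi}r$. For $r\neq0$, choose $k$ with $k\cdot r\to+\infty$. Lemma~\ref{avg}(a) shows that $R_\psi$, evaluated along $\psi_1(\cdot,T)$, is constant. For $r=0$, \eqref{both} and the uniform Lipschitz bound give $a_2(T)=R_\psi a_1(T)$. The second relation and \eqref{pick} now prove the claim, with
\[
\beta_\xi=a_1(T)^2\co{R_{\psi\psi}}\xi\big/a_2(T).
\]

Let $X=a_1\phi_1\Pi_1-a_2\phi_2\Pi_2$. Subtract the two relations \eqref{ode}, multiply by $e^{\omega t}$ and integrate. In the limit,
\[
\frac12\int_0^{t_*}e^{\omega t}\co{X(t)}\xi\,dt=\beta_\xi e^{\omega t_*}\qquad\text{for }\omega=2d\sigma-|\xi|^2,\quad d=0,1,2,\dots
\]
So the measure $e^{-|\xi|^2t}\big(\frac12\co X\xi\,dt-\beta_\xi\delta_{t_*}\big)$ on $[0,t_*]$ annihilates all polynomials in $e^{2\sigma t}$. By the Weierstrass theorem it is zero. Hence $\co X\xi=0$ for every $\xi$.
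\end{proof}

To use \eqref{keyid} we need more terms of the expansion of the probes. From now on we drop the superscript from the first variations along $h_k$. Let $U=\T\times(0,t_*)$, and write
\[
y^\sharp=e^{|k|^2t-\ii k\cdot x}\,y,\qquad
v_j=\frac{\mu_j}{a_j\phi_j}=\frac{\eta_j}{a_j}+\frac{\psi_j\zeta_j}{a_j\phi_j}.
\]

\begin{lem}\label{expansion}
Let $k$ be nonresonant, with $k/|k|\to\theta$. Then, in $\mathcal D'(U)$,
\begin{gather}
v_j^\sharp\to1,\qquad2\ii k\cdot\nabla v_j^\sharp\to q_j^\circ,\qquad|k|^2w_j^\sharp\to\tfrac12f_ja_j\phi_j,\label{e1}\\
|k|\,\big((\p_t-\Delta+q_j^\circ)v_j\big)^\sharp\to\tfrac\ii2\,\theta\cdot\nabla(f_jm_j).\label{e2}
\end{gather}
\end{lem}

\begin{proof}
We omit $j$. By \eqref{both}, $\eta^\sharp\to a$ in $\mathcal D'(U)$, and $|k|^2\zeta^\sharp$ is locally bounded. The equations \eqref{L} become
\begin{align*}
2\ii k\cdot\nabla\eta^\sharp&=(\p_t-\Delta+q)\eta^\sharp+\tfrac12f\psi^2\zeta^\sharp,\\
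2|k|^2\zeta^\sharp&=(\p_t+\Delta+2\ii k\cdot\nabla-q)\zeta^\sharp-\tfrac12f\phi^2\eta^\sharp .
\end{align*}
Hence $2\ii k\cdot\nabla\eta^\sharp\to q^\circ a$ and $|k|^2\zeta^\sharp\to-\frac14f\phi^2a$. This proves \eqref{e1}.

Next, $(\p_t-\Delta+q^\circ)(\eta/a)=-f\psi^2\zeta/(2a)$, which contributes nothing to the limit \eqref{e2}. The remaining term $y=\psi\zeta/(a\phi)$ satisfies $|k|^2y^\sharp\to-\frac14fm$. Therefore
\[
|k|\,(\p_t-\Delta-2\ii k\cdot\nabla+q^\circ)y^\sharp\to\tfrac\ii2\,\theta\cdot\nabla(fm).\qedhere
\]
\end{proof}

\begin{proof}[Proofs of Theorems \ref{thmM} and \ref{thmN}]
We begin with two observations.

First, suppose that on an open subset of $U$ a sequence $\epsilon$ depends on $t$ alone, and that $e^{|k|^2t}\epsilon$ is locally bounded there. Integration by parts in $x$ shows that $|k|^M\epsilon^\sharp\to0$ in $\mathcal D'$ on that set, for every $M$. We call a sequence with this last property \emph{negligible}. Derivatives and smooth multiples of a negligible sequence are negligible.

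Second, let $U_0\subset U$ be the open set where $f_1\Pi_1\ne0$; it depends on $m_0$. We claim:
\begin{equation}\label{dense}
\text{a continuous function of $(x,t,m_0)\in U\times\mathcal H$ that vanishes on every $U_0$ is zero.}
\end{equation}
By nondegeneracy, $\p_zF_1\cdot\p_z^2(zF_1)\neq0$ on a dense open set of points $(x,t,z)$. Fix $m_0$. Since $v_1^\sharp\to1$, there is a dense set of points $(x,t)$ at each of which some real direction $h$ gives $\mu_1\ne0$. Near such a point and near $s=0$, the map
\[
(x,t,s)\mapsto\big(x,t,m_1(x,t;m_0+sh)\big)
\]
is a local diffeomorphism. So $(x,t,m_0)$ is a limit of triples at which $f_1\Pi_1\neq0$. This proves \eqref{dense}.

\medskip
\noindent\textbf{Step I.} \emph{The function $W=q_1^\circ-q_2^\circ$ vanishes.}

On $U_0$ we also have $\Pi_2\ne0$, by \eqref{keyid}. Let $\Theta_j$ be $\p_z^3(zF_j)/\p_z^2(zF_j)$ evaluated at $z=m_j$. The logarithmic derivative of \eqref{keyid} in the direction $h_k$ is
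\[
\Theta_1\mu_1-\Theta_2\mu_2=\tfrac12(w_1-w_2)+\epsilon(t)\qquad\text{on }U_0,
\]
where $\epsilon$ is the variation of $\log(a_2/a_1)$. This identity and \eqref{both} show that $\epsilon$ is negligible. Apply $\sharp$ and pass to the limit using \eqref{e1}. We get $\Theta_1a_1\phi_1=\Theta_2a_2\phi_2=:\chi$, and therefore
\begin{equation}\label{chi}
\chi\,(v_1-v_2)=\tfrac12(w_1-w_2)+\epsilon .
\end{equation}
Where $\chi\ne0$, divide by $\chi$, apply $\sharp$ and then $2\ii k\cdot\nabla$. The left side tends to $W$ and the right side to zero. So $W=0$ there.

Now consider the interior of $\{\chi=0\}\subset U_0$. There $w_1-w_2=-2\epsilon(t)$ by \eqref{chi}. Put $\bar u=u_1-u_2$. Subtracting the first equations of \eqref{wmu} for the two games gives
\[
f_1\mu_1-f_2\mu_2=\nabla\bar u\cdot\nabla w_1+2\epsilon' .
\]
In the limit, $f_1a_1\phi_1=f_2a_2\phi_2=:b$, and $b\ne0$ on $U_0$. Hence, up to a negligible term,
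\[
(v_1-v_2)^\sharp=b^{-1}\,\nabla\bar u\cdot(\ii k+\nabla)w_1^\sharp .
\]
Apply $2\ii k\cdot\nabla$ and use $|k|^2w_1^\sharp\to b/2$. The result is $W=-\nabla^2\bar u(\theta,\theta)$. This holds for a dense set of unit vectors $\theta$, so $\nabla^2\bar u=-W\,\mathrm{Id}$. For each $i$ choose $i'\ne i$. Then $\p_iW=-\p_{i'}(\p_i\p_{i'}\bar u)=0$.

Thus $\nabla W=0$ on a dense subset of $U_0$, and so on $U_0$. By \eqref{dense}, $\nabla W=0$ on $U$ for every $m_0$. Since $W$ has mean zero in $x$, it vanishes.

\medskip
\noindent\textbf{Step II.} \emph{The difference $F_1(x,t,m_1)-F_2(x,t,m_2)$ does not depend on $x$.}

By Step~I, $q_1-q_2$ depends on $t$ alone, for every $m_0\in\mathcal H$. So the same is true of its variation along $h_k$. By \eqref{keyid}, this variation is
\[
\tfrac12(\Pi_1\mu_1-\Pi_2\mu_2)=\tfrac12a_1\phi_1\Pi_1\,(v_1-v_2).
\]
Hence $v_1-v_2$ is negligible on $U_0$. Since $q_1^\circ=q_2^\circ$, \eqref{e2} gives $\theta\cdot\nabla(f_1m_1-f_2m_2)=0$ on $U_0$, for a dense set of $\theta$. By \eqref{dense}, $\nabla(f_1m_1-f_2m_2)=0$ on $U$. As $F_j(x,t,m_j)=2q_j-f_jm_j$, we conclude that
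\begin{equation}\label{c}
F_1(x,t,m_1)-F_2(x,t,m_2)=c(t;m_0)\qquad\text{on }\T\times[0,t_*].
\end{equation}

\medskip
\noindent\textbf{Step III.} \emph{The equilibria and the costs agree.}

Let $\lambda(t)=\varkappa^{-1}\exp(-\frac12\int_0^tc)$ and $V=\frac12F_1(x,t,m_1)$. By \eqref{HC} and \eqref{c}, both $\psi_1$ and $\lambda\psi_2$ solve $(\p_t-\Delta+V)y=0$. They agree at $t=0$, so they coincide. Likewise $\phi_1$ and $\phi_2/\lambda$ solve $(-\p_t-\Delta+V)y=0$ and agree at $t=0$. They coincide by backward uniqueness for the heat equation with a bounded potential \cite{LM}. Thus $m_1=m_2$ on $\T\times[0,t_*]$. Moreover, $u_1-u_2$ is a function of $t$ alone, with derivative $-c$.

Now differentiate \eqref{c} in a real direction. The variation of $c$ equals $(f_1-f_2)\mu_1$ at every $x$. The function $\mu_1(\cdot,t)$ has mean zero, so it vanishes somewhere. Hence the variation of $c$ is zero. Since $\mathcal H$ is convex, $c$ does not depend on $m_0$. This is \eqref{Fid} for $t\le t_*$.

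In case M, the function $(G_1-G_2)(x,m_1(x,T))=(u_1-u_2)(T)$ is constant in $x$. By the same argument it does not depend on $m_0$, which gives \eqref{Gid}. Conversely, if \eqref{Fid} and \eqref{Gid} hold, then $\big(u_1-c_T-\int_t^Tc,\ m_1\big)$ solves the second game. By uniqueness $m_1=m_2$, so the maps \eqref{M} agree. This proves Theorem~\ref{thmM}.

In case N, let $t_*\uparrow t_2$. The function $u_1-u_2$ depends on $t$ alone and vanishes on $\Sigma\times(t_1,t_2)$. So both $u_1-u_2$ and $c$ vanish for $t\in[t_1,t_2]$. If $t_2=T$, this gives $G_1=G_2$ on $\mathcal V_T$. This proves Theorem~\ref{thmN}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The identity \eqref{LLid} holds on $\Omega'\setminus\overline\Omega$. Indeed, the costs agree there, and every boundary term on $\p\Omega$ contains a factor $\delta u$ or $\delta m$. So $\nabla\delta u=0$ in this region, and $\delta u=0$ because $\delta u$ vanishes on $\p\Omega$. Then $\delta m$ solves a linear parabolic problem with zero data, and also vanishes. Apply Theorem~\ref{thmN} to a wall, with $(t_1,t_2)=(0,T)$.
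\end{proof}

\begin{proof}[Proof of Remark \ref{analytic}]
The proof of \eqref{dense} shows that $\{z:(x,z)\in\mathcal V_t\}$ contains an open interval for a dense set of $(x,t)\in U$. The same holds at $t=T$ for a dense set of $x$, because
\[
\wt\mu_1(T)=\p_\psi Z_1\cdot\big(a_1(T)E_k+o(1)\big)\qquad\text{and}\qquad\p_\psi Z_1>0 .
\]
At these points the identities extend to all $z>0$ by analyticity. They extend to the remaining points by continuity.
\end{proof}

\end{document}
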